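\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of practical exponential stability for extremum
seeking with high-order Lie brackets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grushkovskaya and Eisa showed that two sinusoidal dithers of small period
$\eps$ make the minimizer $x^*$ of a single-variable cost $J\in C^m$,
$m\ge2$, semi-globally practically exponentially stable. Their hypotheses
include $J^{(m-1)}(x)(x-x^*)\ge\beta_1|x-x^*|^2$ and $C^m$ control vector
fields with $\ad_{f_1}^{m-1}f_2=-\sigma J^{(m-1)}$, where
$\beta_1,\sigma>0$. We give a short, self-contained proof from these
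hypotheses alone. It consists of one telescoping identity and one scalar
differential inequality, and needs no Chen--Fliess series, iterated
integrals, or period-by-period analysis. On each closed ball about $x^*$
in the domain, it gives the decay rate $\sigma\beta_1$ and a residual error
$O(\eps^{1/m})$. The argument also covers multi-variable costs under the
analogous hypotheses and a non-resonance condition on the frequencies.
\end{abstract}

\section{Introduction}
Consider a driftless system with two oscillating inputs,
\begin{equation}\label{sys}
\dot x=f_1(x)u_1^\eps(t)+f_2(x)u_2^\eps(t),\qquad x(0)=x^0,
\end{equation}
where $x$ belongs to an open set $D\subset\R^n$ and the dithers
$u_1^\eps,u_2^\eps$ have a small period $\eps>0$. In extremum seeking (ES),
the vector fields depend on the state only through the measured value of a
cost function $J$. The dithers are tuned so that the slow motion
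of~\eqref{sys} follows a Lie bracket which points towards the minimizer
$x^*$.

First-order brackets lead to gradient flows~\cite{Durr,GZE}, second-order
brackets to Newton-type flows~\cite{Labar}, and higher orders were related
to averaging in~\cite{PE}. When $J(x)-J(x^*)\sim|x-x^*|^m$ with $m>2$, the
gradient flow converges only at a polynomial rate. Grushkovskaya and
Eisa~\cite{GE}, extending their paper~\cite{GEconf}, restored the
exponential rate by exciting a bracket proportional to $-J^{(m-1)}$. Their
dithers are two sinusoids with frequency ratio $m-1$, a choice that
originates in nonholonomic motion planning~\cite{MS,GK}.

The proof of their main result, \cite[Theorem~2]{GE}, has four parts. The
solution is expanded over one period in a Chen--Fliess series with
remainder. The iterated integrals of length up to $m$ are evaluated; their
values are stated in~\cite{GE}, but the calculation is not written out. A
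contraction estimate is then iterated, with separate cases near $x^*$ and
away from it. Finally, the motion between sampling times is bounded. The
subsequent paper~\cite{GEcomb} relies on the same scheme.

\textbf{Motivation \& contributions.} Our aim is a proof that is shorter
and also contains every calculation. We write down a small correction $h$
for which $x+h$ satisfies the Lie bracket equation up to a small error at
all times (Theorem~\ref{thm1}). Stability then follows from one
differential inequality (Theorem~\ref{thm2}). This proves
\cite[Theorem~2]{GE} for every $m\ge2$ and all admissible vector fields,
with no extra smoothness. In addition, the limiting rate $\sigma\beta_1$ is
attained and the order of the residual error is explicit.
Theorem~\ref{thm3} treats several variables under a non-resonance
condition that differs from the one in~\cite{GE}; see
Remark~\ref{rem:nonres}.

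The underlying technique is classical. Removing fast oscillations by
repeated integration by parts goes back to Kurzweil and
Jarn\'{\i}k~\cite{KJ} and to Sussmann and Liu~\cite{SL,Liu}. It was applied
to ES by Suttner~\cite{Sut}, and our $h$ is an explicit instance of the
generalized differences of that theory. Division by partial sums of
frequencies is familiar from~\cite{Liu} and from word-series
averaging~\cite{MSS}, and near-identity transformations are used for
first-order Lie bracket ES in~\cite{AP}. What we add is a bookkeeping for
the dithers of~\cite{GE} in which every unwanted resonant term carries the
factor $\sin0$, while the remaining ones form a binomial sum. No result of
the cited papers is used in the proofs.

\section{Preliminaries}
\subsection{Notations}
\noindent
$m\ge2$ -- an integer; $N=m-1$; $\eta=\eps^{1/m}$;\\
$B_\delta(x^*)$, $\overline{B_\delta(x^*)}$ -- the open and the closed
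Euclidean ball;\\
$\id$ -- the map $x\mapsto x$; $e_i$ -- the $i$-th coordinate vector;\\
$O(\cdot)$ -- a bound that is uniform in $t$, in $\eps\in(0,1]$, and in $x$
from any fixed compact subset of $D$;\\
$L_f\varphi=\frac{\partial\varphi}{\partial x}f$, so that $L_f\id=f$;\\
$\ad_fg=[f,g]=L_fg-L_gf$.

Since $L_{[f,g]}=L_fL_g-L_gL_f$, and left and right multiplication by
$L_{f_1}$ commute, the binomial theorem gives
\begin{equation}\label{binom}
\ad_{f_1}^Nf_2=\sum_{k=0}^N(-1)^k\binom Nk
L_{f_1}^{N-k}L_{f_2}L_{f_1}^k\id
\end{equation}
for $f_1,f_2\in C^m(D;\R^n)$.

\subsection{High-order Lie bracket extremum seeking}
The dithers of~\cite{GE} can be written as
\begin{equation}\label{dither}
\begin{gathered}
u_j^\eps(t)=c_j\eps^{-N/m}\sin\theta_j(t),\qquad j=1,2,\\
\theta_1=\frac{2\pi\kappa t}{\eps}+\frac\pi2,\qquad
\theta_2=\frac{2\pi N\kappa t}{\eps}+\phi,
\end{gathered}
\end{equation}
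where $\kappa\in\mathbb N$, $\phi=0$ for odd $N$, $\phi=\pi/2$ for even
$N$, and
\begin{equation}\label{gain}
c_1^Nc_2=(-1)^{\lfloor N/2\rfloor}(4\pi\kappa)^NN!.
\end{equation}
For $n=1$, the ES system is~\eqref{sys} with vector fields such that
\begin{equation}\label{design}
f_j=g_j\circ J\in C^m(D;\R),\qquad \ad_{f_1}^Nf_2=-\sigma J^{(N)}
\end{equation}
for some $\sigma>0$. An example is $g_1(z)=1$, $g_2(z)=-\sigma z$.

\begin{assumption}\label{as1}
$J\in C^m(D;\R)$, and there are $x^*\in D$ and $\beta_1>0$ such that, for
all $x\in D$,
\[
\sum_{i=1}^n\frac{\partial^NJ(x)}{\partial x_i^N}(x_i-x_i^*)
\ge\beta_1\|x-x^*\|^2 .
\]
\end{assumption}

This is part of Assumption~2 of~\cite{GE} for $n=1$, and of Assumption~3
there for general $n$. We do not need their other requirements.

The conclusion of \cite[Theorem~2]{GE} is semi-global practical exponential
stability in the following sense. Let $\overline{B_\delta(x^*)}\subset D$,
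$\bar\gamma\in(0,\sigma\beta_1)$ and $\rho\in(0,\delta)$. Then there are
$\bar\eps,\lambda>0$ such that
\begin{equation}\label{goal}
\|x(t)-x^*\|\le\lambda\|x^0-x^*\|e^{-\gamma t}+\rho,\qquad t\ge0,
\end{equation}
whenever $\eps\in(0,\bar\eps]$, $\gamma\in(0,\bar\gamma]$ and
$x^0\in B_\delta(x^*)$.

\subsection{Main idea of the proof}
We keep the phases $\theta_1$ and $\theta_2$ as separate symbols. A term
$F(x)\sin(p\theta_1+q\theta_2)$ with nonzero frequency can be integrated by
parts. This produces terms of the same form that are smaller by a factor
$\eta$, with $(p,q)$ moved by one step in $\mathbb Z^2$. The process stops
only on the line $p+Nq=0$. Within $m$ steps of the origin, this line has
three lattice points. At $(0,0)$ the sine vanishes. The shortest paths to
$\pm(N,-1)$ give the terms of~\eqref{binom}.

\section{Analysis of the two-input extremum seeking system}
\subsection{Single-variable case}
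The first theorem does not involve the cost and holds for any $n$.

\begin{theorem}\label{thm1}
\textit{Let $f_1,f_2\in C^m(D;\R^n)$, and let the inputs
satisfy~\eqref{dither}, \eqref{gain}. Then there are maps $h\in C^1$ and
$r\in C^0$ from $\R\times D$ to $\R^n$, depending on $\eps$ and
$\eps$-periodic in $t$, such that $h$, $\partial h/\partial x$ and $r$ are
$O(\eta)$, and every solution of~\eqref{sys} satisfies}
\begin{equation}\label{normal}
\frac{d}{dt}\bigl(x+h(t,x)\bigr)=\ad_{f_1}^Nf_2(x)+r(t,x).
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: telescoping.} For $j=1,2$, put
$F_{\pm j}=\pm\frac12c_jf_j$ and $\theta_{-j}=-\theta_j$. With $j$ running
over the four letters $\pm1,\pm2$, system~\eqref{sys} reads
\[
\dot x=\eta^{1-m}\sum_jF_j(x)\sin\theta_j .
\]
For a word $w=(j_1,\dots,j_\ell)$ of length $|w|=\ell\ge1$, let
$\theta_w=\theta_{j_1}+\dots+\theta_{j_\ell}$. Its frequency
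$\nu_w=\eps\dot\theta_w$ depends on neither $t$ nor $\eps$. Call $w$
\emph{resonant} if $\nu_w=0$, and write $wj$ for $w$ followed by the letter
$j$. For $|w|\le m$, define recursively
\[
F_{wj}=\nu_w^{-1}L_{F_j}F_w\ \text{ if }\nu_w\ne0,\qquad
F_{wj}=0\ \text{ if }\nu_w=0.
\]
Then $F_w\in C^{m+1-|w|}$. Put $T_w=\eta^{|w|-m}F_w(x)\sin\theta_w$, so
that $\dot x=\sum_{|w|=1}T_w$.

For non-resonant $w$ with $|w|\le m$, let
$h_w=\eta^{|w|}\nu_w^{-1}F_w(x)\cos\theta_w$. Along solutions, the product
rule gives
\begin{align*}
\dot h_w&=-T_w+\eta^{|w|+1-m}\sum_jF_{wj}\cos\theta_w\sin\theta_j\\
&=-T_w+\sum_jT_{wj}.
\end{align*}
The second equality is the addition formula for $\sin(\theta_w+\theta_j)$,
because the terms $F_{wj}\sin\theta_w\cos\theta_j$ for $j$ and $-j$ cancel.

Let $h$ be the sum of all these $h_w$. Adding the identities, and using
$T_{wj}=0$ for resonant $w$, we obtain
\begin{equation}\label{tele}
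\dot x+\dot h=\sum_{|w|\le m,\ \nu_w=0}T_w+r,\qquad
r:=\sum_{|w|=m+1}T_w .
\end{equation}
The finitely many summands of $h$ and $r$ are $\eps$-periodic, and each
contains a positive power of $\eta$. Hence $h$ and $r$ have the stated
properties.

\emph{Step 2: the resonant sum.} Let $w$ be resonant with $|w|\le m$.
Counting its letters with signs, write $\theta_w=p\theta_1+q\theta_2$. Then
$p=-Nq$, and so
\[
m|q|=|p|+|q|\le|w|\le m .
\]
If $q=0$, then $\theta_w=0$ and $T_w=0$. Otherwise $(p,q)=\pm(N,-1)$ and no
letters cancel. Thus $w=\pm w_k$, where
\[
w_k=(\underbrace{1,\dots,1}_{k},-2,\underbrace{1,\dots,1}_{N-k}),
\qquad 0\le k\le N .
\]
The $N$ proper prefixes of $w_k$ have frequencies $2\pi\kappa$ times
$1,\dots,k$ and $-(N-k),\dots,-1$. Therefore, by~\eqref{gain},
\begin{align*}
F_{w_k}&=\frac{-2^{-m}c_1^Nc_2\,L_{f_1}^{N-k}L_{f_2}L_{f_1}^k\id}
{(2\pi\kappa)^N(-1)^{N-k}k!\,(N-k)!}\\
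&=\frac s2(-1)^k\binom NkL_{f_1}^{N-k}L_{f_2}L_{f_1}^k\id,
\end{align*}
where $s=(-1)^{m+\lfloor N/2\rfloor}$. For both parities of $N$ we have
$\sin\theta_{w_k}=\sin(N\pi/2-\phi)=s$. Passing from $w_k$ to $-w_k$
changes the sign of $m$ vector fields, $m-1$ frequencies and one sine, so
$T_{-w_k}=T_{w_k}$. The resonant sum in~\eqref{tele} is thus
$2s\sum_kF_{w_k}$, which equals $\ad_{f_1}^Nf_2$ by~\eqref{binom}.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm2}
\textit{Let $n=1$, and let Assumption~\ref{as1} and
\eqref{dither}--\eqref{design} hold. For every $\delta>0$ with
$\overline{B_\delta(x^*)}\subset D$ there are $\mu,\eps_0>0$ such that, for
$\eps\in(0,\eps_0]$ and $x^0\in\overline{B_\delta(x^*)}$, the solution
of~\eqref{sys} exists for all $t\ge0$ and satisfies
\begin{equation}\label{main}
\|x(t)-x^*\|\le\|x^0-x^*\|e^{-\sigma\beta_1t}+\mu\eps^{1/m}.
\end{equation}
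In particular, \eqref{goal} holds with $\lambda=1$ and
$\bar\eps=\min\{\eps_0,(\rho/\mu)^m\}$.}
\end{theorem}

\begin{IEEEproof}
Put $f=\ad_{f_1}^Nf_2$ and $\gamma_0=\sigma\beta_1$. Then $f\in C^1$ and
\begin{equation}\label{diss}
(x-x^*)^\top f(x)\le-\gamma_0\|x-x^*\|^2,\qquad x\in D.
\end{equation}
Choose $d>0$ with $K=\overline{B_{\delta+2d}(x^*)}\subset D$. On $K$, let
$M$ be a Lipschitz constant of $f$, and let $\|h\|,\|r\|\le C\eta$ with
$C>0$. Set $b=(M+1)C$, $\mu=2C+b/\gamma_0$, and choose $\eps_0\in(0,1]$
with $\mu\eps_0^{1/m}<d$.

As long as $x(t)$ stays in $B_{\delta+d}(x^*)$, the point $y=x+h(t,x)$ lies
in $K$, and \eqref{normal} gives $\|\dot y-f(y)\|\le b\eta$.
By~\eqref{diss}, the function $V=\|y-x^*\|$ satisfies
\[
\dot V\le-\gamma_0V+b\eta\qquad\text{wherever }V>0 .
\]
Integrating from $0$, or from the last zero of $V$ in $[0,t]$ if there is
one, we get $V(t)\le V(0)e^{-\gamma_0t}+b\eta/\gamma_0$. Since
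$\|y-x\|\le C\eta$, this yields~\eqref{main}. The right-hand side
of~\eqref{main} is at most $\delta+\mu\eta<\delta+d$. Hence the solution
never reaches the boundary of $B_{\delta+d}(x^*)$, so it exists and
satisfies~\eqref{main} for all $t\ge0$.
\end{IEEEproof}

\begin{remark}[about resonances]
Counting frequencies is not enough to discard the unwanted terms. The word
$w=(1,2,-1,-2)$ is resonant for any choice of frequencies, and its weight
$\eta^{4-m}$ is not small when $m\ge4$. Because the expansion contains only
sines, such words drop out one by one, and no cancellation between
different words has to be found.
\end{remark}

\begin{remark}[about the one-period formula]
The expansion in \cite[Theorem~1]{GE} was not needed above, but it follows
from~\eqref{normal}. For small $\eps$, we have $x(t)-x^0=O(\eta)$ on
$[0,\eps]$, since $\dot x=O(\eta/\eps)$. Put $\Delta=x(\eps)-x^0$ and
integrate~\eqref{normal} over $[0,\eps]$. As $h$ is periodic and
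$\partial h/\partial x=O(\eta)$, this gives
$\Delta+O(\eta\|\Delta\|)=\eps\ad_{f_1}^Nf_2(x^0)+O(\eps\eta)$. Thus
$\Delta=O(\eps)$, and
\[
x(\eps)=x^0+\eps\ad_{f_1}^Nf_2(x^0)+O(\eps^{1+1/m}).
\]
\end{remark}

\subsection{Multi-variable case}
For $x\in\R^n$, the design of~\cite{GE} has one pair of dithers per
coordinate:
\begin{equation}\label{sysn}
\dot x=\sum_{i=1}^n\bigl(f_{1i}(x)u_{1i}^\eps(t)
+f_{2i}(x)u_{2i}^\eps(t)\bigr).
\end{equation}
The $i$-th pair is given by~\eqref{dither}, \eqref{gain} with its own
$\kappa_i,c_{1i},c_{2i}$, and has phases $\theta_{1i},\theta_{2i}$. The
vector fields satisfy, with $\sigma>0$,
\begin{equation}\label{designn}
f_{ji}=(g_{ji}\circ J)e_i\in C^m,\quad
\ad_{f_{1i}}^Nf_{2i}=-\sigma\frac{\partial^NJ}{\partial x_i^N}e_i .
\end{equation}

\begin{assumption}\label{as2}
If $p,q\in\mathbb Z^n$ satisfy $\sum_i(|p_i|+|q_i|)\le m$ and
$\sum_i(p_i+Nq_i)\kappa_i=0$, and $\sum_i(p_i+mq_i)$ is odd, then $p=-Nq$.
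\end{assumption}

For instance, $\kappa_i=m^{2(i-1)}$ is admissible. Indeed,
$\sum_i|p_i+Nq_i|<m^2$, so the last nonzero term of
$\sum_i(p_i+Nq_i)\kappa_i$ would outweigh all the others.

\begin{theorem}\label{thm3}
\textit{Under Assumptions~\ref{as1} and~\ref{as2} and
condition~\eqref{designn}, the conclusions of Theorem~\ref{thm2} hold for
system~\eqref{sysn}.}
\end{theorem}

\begin{IEEEproof}
Step~1 applies without change to the $4n$ signed letters and
gives~\eqref{tele}. Let $w$ be resonant with $|w|\le m$. Its phase
$\theta_w=\sum_i(p_i\theta_{1i}+q_i\theta_{2i})$ is constant and equals
$\frac\pi2\sum_i(p_i+mq_i)$ modulo $\pi$. If the last sum is even, then
$T_w=0$. If it is odd, then $p=-Nq\ne0$ and $m\sum_i|q_i|\le|w|\le m$. In
that case $w$ is one of the words $\pm w_k$ in the letters of a single
pair. By Step~2, identity~\eqref{normal} holds with
$f=\sum_i\ad_{f_{1i}}^Nf_{2i}$ in place of $\ad_{f_1}^Nf_2$. This $f$ is of
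class $C^1$ and satisfies~\eqref{diss}, and the proof of Theorem~\ref{thm2}
used nothing else.
\end{IEEEproof}

\begin{remark}[about the non-resonance condition]\label{rem:nonres}
As originally stated, \cite[Assumption~4]{GE} has the bound $N$ in place of
$m$ and no parity clause. The bound $N$ is not sufficient in general. For
$m=n=2$ it allows $\kappa_1=\kappa_2$, and two identical channels then keep
$x_1-x_2$ constant, which rules out~\eqref{goal} for small $\rho$. The
analogous condition in~\cite{GEcomb} does include combinations of length
$N+1$. Our parity clause relaxes the condition with bound $m$, and this is
useful in Section~\ref{sec:ex2}.
\end{remark}

\section{Examples}
We apply the estimates to the costs simulated in~\cite{GE}, with
$g_1(z)=1$ and $g_2(z)=-z$ in every channel, so that $\sigma=1$.

\subsection{Single-variable cost function}
Let $J(x)=(x-1)^m/m!$ with even $m$, and let $\kappa=1$. Then
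$J^{(N)}(x)=x-1$, so \eqref{main} holds with rate $1$. For large $t$ we
have $|x-1|\le2\mu\eta$, and hence $J(x)=O(\eps)$. For large
$k\in\mathbb N$, the increment of $x$ over $[k\eps-\eps/4,k\eps+\eps/4]$ is
therefore $c_1\eta/\pi+O(\eps\eta)$. Consequently,
\[
\limsup_{t\to\infty}|x(t)-1|\ge
\Bigl(\frac{|c_1|}{2\pi}-O(\eps)\Bigr)\eps^{1/m},
\]
and the exponent $1/m$ in~\eqref{main} cannot be improved in general.

\subsection{Multi-variable cost function}\label{sec:ex2}
Let $J(x)=(x_1-1)^4+(x_1-x_2)^4$, $m=4$ and $(\kappa_1,\kappa_2)=(1,4)$.
The sum in Assumption~\ref{as1} equals $24(x_1-1)^2+24(x_1-x_2)^2$, so we
may take $x^*=(1,1)^\top$ and $\beta_1=12(3-\sqrt5)$.

To check Assumption~\ref{as2}, suppose that $p_1+3q_1=-4(p_2+3q_2)\ne0$ and
$\sum_i(|p_i|+|q_i|)\le4$. Then $|p_1|+|q_1|$ is even and at most $3$,
which forces $(p_1,q_1)=\pm(1,1)$ and $(p_2,q_2)=\mp(1,0)$. So these
frequencies do have a mixed resonance, namely $1+3-4=0$. However,
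$\sum_i(p_i+4q_i)=\pm4$ is even. Hence Assumption~\ref{as2} holds and
Theorem~\ref{thm3} applies.

\section{Conclusions \& Future Work}
The stability theorem of~\cite{GE} follows from the product rule, a count
of three lattice points, and a linear differential inequality. The same
argument identifies the order of the residual error and shows that certain
mixed resonances are harmless in several variables.

Only practical stability is proved here. Since $h$ and $r$ are explicit
sums of Lie derivatives, identity~\eqref{normal} may also help with the
question, raised in~\cite{GE}, of convergence to $x^*$ itself when the
vector fields vanish at the minimizer.

\begin{thebibliography}{99}
\bibitem{Durr} H.-B. D\"urr, M.~S. Stankovi\'c, C.~Ebenbauer, and K.~H.
Johansson, ``Lie bracket approximation of extremum seeking systems,''
\emph{Automatica}, vol.~49, pp.~1538--1552, 2013.

\bibitem{GZE} V.~Grushkovskaya, A.~Zuyev, and C.~Ebenbauer, ``On a class of
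generating vector fields for the extremum seeking problem: Lie bracket
approximation and stability properties,'' \emph{Automatica}, vol.~94,
pp.~151--160, 2018.

\bibitem{Labar} C.~Labar, E.~Garone, M.~Kinnaert, and C.~Ebenbauer,
``Newton-based extremum seeking: A second-order Lie bracket approximation
approach,'' \emph{Automatica}, vol.~105, pp.~356--367, 2019.

\bibitem{PE} S.~Pokhrel and S.~A. Eisa, ``Higher-order Lie bracket
approximation and averaging of control-affine systems with application to
extremum seeking,'' arXiv:2310.07092, 2023.

\bibitem{GE} V.~Grushkovskaya and S.~A. Eisa, ``Extremum seeking with
exponential convergence via high-order Lie bracket approximations,''
arXiv:2605.23029, May 2026.

\bibitem{GEconf} V.~Grushkovskaya and S.~A. Eisa, ``Extremum seeking with
high-order Lie bracket approximations: Achieving exponential decay rate,''
arXiv:2504.01136, 2025.

\bibitem{MS} R.~M. Murray and S.~S. Sastry, ``Nonholonomic motion planning:
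Steering using sinusoids,'' \emph{IEEE Trans. Autom. Control}, vol.~38,
pp.~700--716, 1993.

\bibitem{GK} J.-P. Gauthier and M.~Kawski, ``Minimal complexity sinusoidal
controls for path planning,'' in \emph{Proc. IEEE Conf. Decision and
Control}, 2014.

\bibitem{GEcomb} V.~Grushkovskaya and S.~A. Eisa, ``Combining exponential
and polynomial convergence rates for accelerated extremum seeking: A
high-order Lie bracket approach,'' arXiv:2610.27239, 2026.

\bibitem{KJ} J.~Kurzweil and J.~Jarn\'{\i}k, ``Iterated Lie brackets in
limit processes in ordinary differential equations,'' \emph{Results Math.},
vol.~14, pp.~125--137, 1988.

\bibitem{SL} H.~J. Sussmann and W.~Liu, ``Limits of highly oscillatory
controls and the approximation of general paths by admissible
trajectories,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1991.

\bibitem{Liu} W.~Liu, ``An approximation algorithm for nonholonomic
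systems,'' \emph{SIAM J. Control Optim.}, vol.~35, pp.~1328--1365, 1997.

\bibitem{Sut} R.~Suttner, ``Stabilization of control-affine systems by
local approximations of trajectories,'' arXiv:1805.05991, 2018.

\bibitem{MSS} A.~Murua and J.~M. Sanz-Serna, ``Averaging and computing
normal forms with word series algorithms,'' arXiv:1512.03601, 2015.

\bibitem{AP} M.~Abdelgalil and J.~Poveda, ``Initialization-free Lie-bracket
extremum seeking in $\mathbb R^n$,'' arXiv:2401.11319, 2024.
\end{thebibliography}
\end{document}
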